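# Lower Bounds on the Size of Maximum Flow Formulations for Power-of-Two Replenishment Strategies

Claude

*Autonomous unpublished manuscript*

Federgruen and Zheng (1993) compute an optimal power-of-two policy for an acyclic production/distribution network by maximum flow computations in an auxiliary network with a node for every route. The number $R$ of routes with a positive holding cost rate can be exponential in the number $N$ of products. We show how far this auxiliary network can be compressed when, as in their method, the setup costs enter only as capacities of the arcs from the products to the sink.

Suppose the products are arranged in $k\ge2$ levels, with arcs between consecutive levels and demand at the final level only. For every choice of data, a flow network that represents the holding costs exactly then has at least $2R/k^2$ nodes and arcs. For arbitrary acyclic networks with at most $k$ products per route, the bound is $R/(2k)^k$. On explicit instances, allowing an error of $\epsilon$ times the total holding cost rate still requires $\epsilon^{-\gamma}$ nodes, for any fixed $\gamma<1/3$ and small $\epsilon$. In contrast, the holding costs of every acyclic network are represented exactly by a linear program with $N^2$ constraints.

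(*Production/Distribution Networks; Power-of-two Policies; Minimum Cuts; Size of Formulations*)

---

Power-of-two policies are attractive for multistage production and distribution systems because they are close to optimal and can be computed with network flow software. The effort required depends sharply on whether the policy must be *nested*. For nested policies, Maxwell and Muckstadt (1985) work on the product network itself. Nested policies can be arbitrarily poor, however. Roundy (1986) obtains his 94% and 98% guarantees by admitting nonnested policies, and his formulation has a variable for every *route*, i.e., every directed path that ends at a product with external demand.

Federgruen and Zheng (1993) add bounds on the replenishment intervals and reduce the running time from $O(R^3N)$ to $O(RN^2)$, provided the number of distinct intervals is bounded. Their algorithms find minimum cuts in a bipartite *route-product network*. They point out that $R$ may be exponential in $N$, and that their running times are only linear in $R$.

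In this paper we ask whether a better flow network could remove this last factor $R$. There are reasons to expect so. The holding costs are determined by at most $O(N^2)$ parameters, and they can be evaluated by a recursion that never lists the routes. Routes also overlap heavily, so one auxiliary node might serve many of them. Indeed, we give an instance with $2^N-1$ routes that has an equivalent flow network of size $O(N^2)$.

We prove that no such compression is possible in a standard multi-echelon system. We allow arbitrary auxiliary nodes, arcs and real capacities, all of which may depend in any way on the bill of materials, the demand rates and the holding cost rates. The setup costs must enter as capacities of the arcs from the products to the sink. *Size* means the number of nodes plus the number of arcs. The results are as follows.

(1) *Exact Formulations*

Call a network *layered* if its arcs join consecutive levels and external demand occurs at the final level only. With $k\ge2$ levels, every exact representation of the holding costs has size at least $2R/k^2$. The route-product network is therefore within a factor $O(k^3)$ of the smallest possible one, *on every layered instance*. With three products per level, the bound can be as large as $18\cdot3^{N/3}/N^2$. For general acyclic networks with at most $k$ products per route, we obtain the bound $R/(2k)^k$. A flow network that need only return optimal solutions, for all setup costs, can undercut these bounds by at most $2N$.

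(2) *Approximate Formulations*

For each $\gamma<1/3$ and all small $\epsilon$, we give a layered instance with $O(\log(1/\epsilon))$ products that needs $\epsilon^{-\gamma}$ nodes when errors of up to $\epsilon$ times the total holding cost rate are allowed. Since $O(N/\epsilon^2)$ nodes always suffice, the worst-case dependence on $1/\epsilon$ is polynomial.

(3) *A Compact Linear Program*

For every acyclic network, each minimum cut computation can be replaced by a linear program with $O(N^2)$ variables and constraints. Flow formulations of this problem are thus exponentially larger than linear ones in the worst case. Our lower bounds concern formulations, and do not limit the running time of arbitrary algorithms.

The closest earlier lower bounds come from two other areas. The first is the study of *mimicking networks*, which preserve the minimum cuts between sets of terminals. Krauthgamer and Rika (2013), Khan et al. (2012) and Karpov et al. (2017) obtain exponential bounds by rank arguments, which show that some perturbation of the capacities cannot be compressed. In our setting this technique gives $R$ arcs when the route costs are linearly independent over the rationals. It gives no comparable bound for a prescribed instance with small integer data.

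The second area is the *quadratization* of pseudo-Boolean functions, where a flow formulation is called a submodular quadratization. Živný et al. (2009) show that some submodular functions have none. Boros and Gruber (2014) show how monomials can share auxiliary variables. Without the submodularity requirement, Anthony et al. (2017) prove an exponential lower bound for generic functions by a dimension count, and Anthony et al. (2016) prove an $\Omega(\sqrt N)$ bound for a restricted type of quadratization of the parity function. Our first theorem implies that every submodular quadratization of

$$-\prod_{\ell=1}^k\,(x_{\ell1}+x_{\ell2}+x_{\ell3})$$

has exponentially many variables. We know of no earlier exponential bound of this kind for an explicit polynomial with unit coefficients. The bounds of Fiorini and Pashkovich (2015) concern a different model, namely projections of uncapacitated flow polyhedra.

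Section 1 defines the model and the class of formulations. The bounds for exact formulations are derived in §2, and those for approximate formulations in §3. Section 4 gives the linear program.

## 1. The Model

We first isolate the subproblem that is solved by maximum flows (subsection 1.1). We then define the formulations under study (subsection 1.2) and record the property of cuts on which all our lower bounds rest (subsection 1.3).

### 1.1. The Threshold Problem

Let $G$ be an acyclic network on the product set $V=\{1,\dots,N\}$, numbered so that $i<j$ for every arc $(i,j)$. One unit of $j$ requires $\lambda_{ij}>0$ units of $i$. Product $i$ has external demand rate $d'_i\ge0$, echelon holding cost rate $h_i\ge0$ and setup cost $K_i\ge0$. For a directed path $r=(i_1,\dots,i_m)$, $m\ge1$, put

$$d_r=\lambda_{i_1i_2}\cdots\lambda_{i_{m-1}i_m}d'_{i_m},\qquad H_r=\tfrac12h_{i_1}d_r .$$

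Paths with $H_r=0$ contribute no cost, so we reserve the word *route* for paths with $H_r>0$. We identify a route with its set of products. Let $R\ge1$ be the number of routes, and let $M=\sum_rH_r$ be the total holding cost rate. The *depth* of the instance is the largest number of products on a route.

By Roundy (1986), a power-of-two policy with intervals $\mathbf T$ has average cost

$$\sum_{i\in V}K_i/T_i+H[\mathbf T],\qquad\text{where}\quad H[\mathbf T]=\sum_rH_r\max_{i\in r}T_i. \tag{1}$$

The capacitated model adds the constraints $T_i\le b_i$. For $U\subseteq V$ define

$$K(U)=\sum_{i\in U}K_i,\qquad f(U)=\sum_{r\not\subseteq U}H_r .$$

The function $f$ is nonincreasing and submodular, with $0\le f\le M$. The *threshold problem* is

$$\mathrm Q(K):\qquad\min_{U\subseteq V}\ K(U)+f(U).$$

To see its role, let the intervals range over $\tau_j=2^j\tau_0$, $j=0,\dots,J$, with $\tau_0\le\min_ib_i$. Put $U_j=\{i:T_i\le\tau_j\}$. Then (1) equals

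$$\frac{K(V)}{\tau_J}+M\tau_0+\sum_{j<J}\tau_j\left[\frac{K(U_j)}{2\tau_j^2}+f(U_j)\right]. \tag{2}$$

The capacity constraints require $U_j\supseteq\{i:b_i<\tau_{j+1}\}$. The brackets can be minimized separately. Indeed, as $j$ increases the setup weights decrease and the required sets grow, so by submodularity the union of optimal sets for $j$ and $j+1$ is optimal for $j+1$. This is the decomposition behind the direct algorithm of Federgruen and Zheng. Our lower bounds concern $\mathrm Q(K)$ itself, so they hold even when no capacity constraint binds.

### 1.2. Flow Formulations

A *flow network* is a directed graph without loops or parallel arcs, with capacities $c_{uv}\in(0,\infty]$, whose nodes include a source $s$, a sink $t$ and the products. A *cut* is a node set $X$ with $s\in X$ and $t\notin X$. Its capacity $\operatorname{cap}(X)$ is the total capacity of the arcs leaving $X$, and its *trace* is $\bar X=X\cap V$. Let $c(U)$ be the least capacity of a cut with trace $U$.

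DEFINITION 1. A flow network is a *$\delta$-model* if there is a constant $a$ such that

$$f(U)\le c(U)-a\le f(U)+\delta\qquad\text{for all }U\subseteq V.$$

A $0$-model is called an *exact model*.

Given an exact model, one solves $\mathrm Q(K)$ by adding capacity $K_i$ from each product $i$ to $t$ and finding a minimum cut. The route-product network is an exact model. It has an arc $(s,r)$ of capacity $H_r$ for each route $r$, and arcs $(r,i)$ of infinite capacity for $i\in r$. At depth $k$ its size is at most

$$N+2+(k+2)R. \tag{3}$$

One might ask only for correct solutions, without regard to the values of the cuts.

DEFINITION 2. A flow network with a cut of finite capacity is a *$\delta$-solver* if, for every $K\ge0$, some cut minimizing $\operatorname{cap}(X)+K(\bar X)$ has a trace whose value in $\mathrm Q(K)$ is within $\delta$ of the optimum.

The next lemma, proved in Appendix 1, transfers lower bounds from models to solvers.

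LEMMA 1. *By adding $N$ nodes and $N$ arcs, a $0$-solver can be turned into an exact model, and an $\epsilon M$-solver $(0<\epsilon\le1)$ can be turned into a $6M\sqrt{N\epsilon}$-model.*

### 1.3. A Preliminary Uncrossing Result

DEFINITION 3. Sets $U,U'\subseteq V$ are *compatible* if every route contained in $U\cup U'$ is contained in $U$ or in $U'$.

In particular, two sets are compatible if one contains the other, or if their union contains no route.

In a $\delta$-model, define the *excess* of a cut by

$$e(X)=\operatorname{cap}(X)-a-f(\bar X).$$

Every excess is nonnegative, and every $U$ is the trace of a cut with excess at most $\delta$.

LEMMA 2. *If the cuts $X$ and $X'$ have compatible traces, then $X\cup X'$ and $X\cap X'$ each have excess at most $e(X)+e(X')$.*

PROOF. For compatible sets, $f(U\cup U')+f(U\cap U')=f(U)+f(U')$, as one checks route by route. Cut capacity is submodular, so

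$$e(X\cup X')+e(X\cap X')\le e(X)+e(X').$$

Both terms on the left are nonnegative. □

## 2. Lower Bounds Based on a Decomposition into Closed Families

In this section we write $f$ as a combination of indicator functions, one for each node and arc of an exact model. We then show that each of these functions can account for only a few routes. The starting point is familiar: minimum cuts form a lattice (Picard and Queyranne 1980), and an auxiliary node can be viewed as a monotone Boolean function of the trace (Ramalingam et al. 2011). Compatibility imposes a further restriction on these functions.

DEFINITION 4. A family $\mathcal F$ of subsets of $V$ is *closed* if it contains every superset of each member, and the intersection of any two compatible members.

Write $1_{\mathcal F}$ for the indicator function of $\mathcal F$, and put

$$\mu_{\mathcal F}(r)=\sum_{U\subseteq r}(-1)^{|r\setminus U|}\,1_{\mathcal F}(U).$$

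LEMMA 3. *If there is an exact model of size $m$, then there are closed families $\mathcal F_1,\dots,\mathcal F_m$ and real numbers $\alpha_1,\dots,\alpha_m$ such that*

$$H_r=\sum_{j=1}^m\alpha_j\,\mu_{\mathcal F_j}(r)\qquad\text{for every route }r. \tag{4}$$

PROOF. Let $Z(U)$ be the union of all cuts with trace $U$ and excess zero. By Lemma 2 it has excess zero. For each node $v$ put $\mathcal F_v=\{U:v\in Z(U)\}$.

If $U\subseteq U'$, then $Z(U)\cup Z(U')$ has trace $U'$ and excess zero, so $Z(U)\subseteq Z(U')$. If $U$ and $U'$ are compatible, then $Z(U)\cap Z(U')$ has trace $U\cap U'$ and excess zero, so it is contained in $Z(U\cap U')$. Hence each $\mathcal F_v$ is closed, and so is each $\mathcal F_u\cap\mathcal F_v$.

No arc of infinite capacity leaves any $Z(U)$. Summing over the other arcs gives

$$a+f(U)=\sum_{(u,v)}c_{uv}\left[1_{\mathcal F_u}(U)-1_{\mathcal F_u\cap\mathcal F_v}(U)\right]. \tag{5}$$

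After terms are collected, the right side involves at most one family for each node and one for each arc. Multiply by $(-1)^{|r\setminus U|}$ and sum over $U\subseteq r$. Since $f(U)=M-\sum_{r'\subseteq U}H_{r'}$, the left side becomes $-H_r$. □

Equation (5) also shows that each $H_r$ is an integer combination of the finite capacities. Rationally independent $H_r$ therefore require $R$ arcs, which is the rank argument mentioned in the introduction. The arguments below use only the positivity of the $H_r$.

### Layered Networks

DEFINITION 5. An instance is *layered with $k$ levels* if $V$ is partitioned into $L_1,\dots,L_k$ so that every arc goes from some $L_{\ell+1}$ to $L_\ell$, and $d'_i=0$ for $i\notin L_1$.

A route $r$ then has exactly one product in each of the levels $1,\dots,|r|$. Write $U_{<\ell}$, $U_{\le\ell}$ and $U_{>\ell}$ for the parts of $U$ in the indicated levels. Say that $U$ *skips* $\ell$ if $U\cap L_\ell=\varnothing$.

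Fix a closed family $\mathcal F$. If some member of $\mathcal F$ skips $\ell$, define

$$C^\ell=\bigcap\{U_{>\ell}:\ U\in\mathcal F,\ U\text{ skips }\ell\}.$$

Call a level $\ell\le|r|$ a *root* of the route $r$ if $r\setminus L_\ell\in\mathcal F$ and $C^\ell=r_{>\ell}$. Appendix 2 contains the proofs of the next two lemmas.

LEMMA 4. *In a layered instance, every closed family $\mathcal F$ has the following properties.*

(i) *If $U\in\mathcal F$ skips $\ell$, then $U_{<\ell}\cup C^\ell\in\mathcal F$.*

(ii) *If $U,U'\in\mathcal F$ have no common product in $L_\ell$, then $(U\cup U')\setminus L_\ell\in\mathcal F$. In particular, $C^\ell$ is defined and $C^\ell\subseteq U\cup U'$.*

(iii) *If $j<\ell$ and $C^j$ is defined and skips $\ell$, then $C^\ell$ is defined and equals $(C^j)_{>\ell}$.*

LEMMA 5. *Let $r$ be a route of a layered instance. If $\mu_{\mathcal F}(r)<0$, then $r$ has at least two roots. If $\mu_{\mathcal F}(r)>0$, then $r$ is a minimal member of $\mathcal F$.*

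We now count the routes of each type. The counts do not depend on the number of products per level.

LEMMA 6. *In a layered instance with $k\ge2$ levels, and for any closed family $\mathcal F$,*

(a) *at most $\binom k2$ routes have two or more roots;*

(b) *at most $2+\binom{k-1}2$ routes are minimal members of $\mathcal F$.*

PROOF. (a) It suffices to show that distinct routes $r,r'$ cannot share two roots $j<\ell$. Suppose they do. Then $r_{>j}=C^j=r'_{>j}$. Thus $C^j$ does not skip $\ell$, and the routes differ at some level $n\le j$.

Apply Lemma 4(ii) at level $n$ to $r\setminus L_\ell$ and $r'\setminus L_\ell$. It shows that $C^n$ is defined and skips $\ell$, so $n<j$. Applying it to $r\setminus L_j$ and $r'\setminus L_j$ shows that $C^n$ skips $j$ as well. By Lemma 4(iii), $C^j=(C^n)_{>j}$. Hence $C^j$ skips $\ell$, a contradiction.

(b) Let $\mathcal P$ be the set of routes that are minimal in $\mathcal F$, and assume it is nonempty. Form a tree whose vertices are the sets $r_{\le\ell}$, for $r\in\mathcal P$ and $0\le\ell\le|r|$, with $r_{<\ell}$ as the parent of $r_{\le\ell}$. No route of $\mathcal P$ contains another, so the leaves are exactly the routes of $\mathcal P$. Let $p_\ell$ be the number of vertices at depth $\ell$ that have a sibling.

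Fix $\ell$ with $p=p_\ell>0$, and choose routes $r^1,\dots,r^p\in\mathcal P$ extending these vertices, one for each. Every $r^x$ has a partner $r^y$ that agrees with it below $\ell$ and differs from it at $\ell$. Parts (ii) and (i) of Lemma 4 therefore give

$$A^x:=r^x_{<\ell}\cup C^\ell\in\mathcal F .$$

The set $A^x$ skips $\ell$ and $r^x$ is minimal, so $A^x\not\subseteq r^x$. That is,

$$C^\ell\setminus r^x\ne\varnothing,\qquad x=1,\dots,p. \tag{6}$$

We claim that

$$C^\ell\subseteq r^x\cup r^y\qquad\text{for all }x\ne y. \tag{7}$$

If $r^x$ and $r^y$ differ at $\ell$, this is Lemma 4(ii). Otherwise they differ at some $j<\ell$. Lemma 4(ii) at level $j$, applied to $r^x$ and $r^y$, gives $C^j\subseteq r^x\cup r^y$. Applied to $A^x$ and $A^y$, it shows that $C^j$ skips $\ell$. Lemma 4(iii) now gives $C^\ell\subseteq C^j$, which proves (7).

By (6) and (7), the $p$ sets $C^\ell\setminus r^x$ are nonempty and pairwise disjoint. In particular $\ell<k$. If $C^\ell$ has two products in one level, then every route misses one of them, so $p\le2$. Otherwise $p\le|C^\ell|\le k-\ell$.

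The number of leaves of a rooted tree is one plus the sum, over its internal vertices, of the number of children less one. Therefore

$$|\mathcal P|\le1+\sum_{\ell=1}^{k-1}\big(\max\{2,k-\ell\}-1\big)=2+\binom{k-1}2 .\qquad\square$$

THEOREM 1. *For every layered instance with $k\ge2$ levels, every exact model has size at least $2R/k^2$ and has at least $\sqrt{2R}/k$ nodes. Every $0$-solver has size at least $2R/k^2-2N$.*

PROOF. Let $m$ be the size of an exact model. Since $H_r>0$, equation (4) gives, for every route $r$, an index $j$ with $\alpha_j\mu_{\mathcal F_j}(r)>0$. For fixed $j$, this condition determines the sign of $\mu_{\mathcal F_j}(r)$. By Lemmas 5 and 6, the number of routes satisfying it is at most

$$\max\left\{\binom k2,\ 2+\binom{k-1}2\right\}\le\frac{k^2}2 .$$

Thus $R\le mk^2/2$. A network with $n$ nodes has size at most $n^2$, which gives the bound on nodes. The last statement follows from Lemma 1. □

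Every model has at least $N+2$ nodes. Comparison with (3) therefore shows that the route-product network is within a factor $O(k^3)$ of the smallest exact model.

Let $G(k,w)$ be the layered network with $k$ levels of $w$ products each and all arcs between consecutive levels. Its *unit instance* has $\lambda_{ij}=1$ on every arc, $d'_i=1$ on $L_1$, $h_i=2$ on $L_k$, and $h_i=0$ elsewhere. The routes of this instance are the $w^k$ sets with one product per level, and each has $H_r=1$.

COROLLARY 1. *For $k\ge2$, the network $G(k,3)$ has $N=3k$ products and fewer than $3N$ arcs. For its unit instance, and for any strictly positive choice of its holding cost rates, coefficients $\lambda_{ij}$ and demand rates on $L_1$, every exact model has size at least $18\cdot3^{N/3}/N^2$.*

PROOF. In each case $R\ge3^k$, and Theorem 1 applies. □

For the unit instance, $f(U)=3^k-\prod_\ell|U\cap L_\ell|$. A submodular quadratic pseudo-Boolean function is a cut capacity function up to a constant (Hammer 1965). The node bound in Theorem 1 therefore gives the statement on quadratizations made in the introduction.

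### General Acyclic Networks

We now allow arcs that skip levels, and demand at any product. The counting step adapts the encoding argument of Razborov (1995) for the switching lemma.

THEOREM 2. *For every acyclic instance of depth $k$, every exact model has size at least $R/(2k)^k$. Every $0$-solver has size at least $R/(2k)^k-2N$.*

PROOF. By Lemmas 1 and 3, it suffices to show that a closed family $\mathcal F$ has $\mu_{\mathcal F}(r)\ne0$ for at most $(2k)^k$ routes.

Call the complement of a maximal nonmember of $\mathcal F$ a *blocker*. A set belongs to $\mathcal F$ if and only if it meets every blocker. We first show that blockers have at most $k$ elements.

Let $B=V\setminus W$ be a blocker with $|B|\ge2$, and let $i,j\in B$ be distinct. The sets $W\cup\{i\}$ and $W\cup\{j\}$ belong to $\mathcal F$, but their intersection does not. They are therefore incompatible, so some route contains both $i$ and $j$. Consequently, consecutive elements of $B$ are joined by directed paths. Moreover, the first element is reachable from a product with positive holding cost rate, and the last reaches a product with positive demand. Concatenating these paths gives a route containing $B$, so $|B|\le k$.

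Order the blockers. Given a route $r$, the following procedure decides whether an unknown set $U\subseteq r$ belongs to $\mathcal F$.

*Step* 0. Set $A:=\varnothing$.

*Step* 1. If $A$ meets every blocker, accept. Otherwise let $B$ be the first blocker disjoint from $A$.

*Step* 2. If every product of $B\cap r$ has been examined, reject. Otherwise examine the first unexamined one, add it to $A$ if it lies in $U$, and return to Step 1.

The possible runs partition the subsets of $r$ into subcubes on which $1_{\mathcal F}$ is constant. A subcube of positive dimension contributes zero to $\mu_{\mathcal F}(r)$. Hence, if $\mu_{\mathcal F}(r)\ne0$, some run examines every product of $r$.

For such a run, record the position of each examined product in the current blocker, and record every answer except the last. The current blocker depends only on $A$. The examined products can thus be recovered in order from the record, without knowledge of $r$, so the record determines $r$. The number of possible records is at most $\sum_{n=1}^kk^n2^{n-1}\le(2k)^k$. □

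By Theorem 2 and (3), the smallest exact model has size $\Theta(N+R)$ whenever the depth is bounded.

### Sharpness of the Bounds

*The Dependence on Depth.* Without layering, a loss exponential in $k$ is unavoidable. Take $k$ products and all arcs $(i,j)$ with $i<j$, and let $\lambda_{ij}=d'_i=1$ and $h_i=2$. Every nonempty set is a route, so $R=2^k-1$. With $z=|V\setminus U|$,

$$f(U)=2^k-2^{k-z}=\sum_{j=1}^k\beta_j\min\{z,j\},$$

where $\beta_k=1$ and $\beta_j=2^{k-j-1}$ for $j<k$. The $j$th term is represented by one node, with an arc of capacity $j\beta_j$ from $s$ and an arc of capacity $\beta_j$ to each product. This gives an exact model of size $k^2+3k+2$.

*The Number of Nodes.* The square root in Theorem 1 cannot be removed. We split each route into two halves, as Anthony et al. (2017) split monomials. In the unit instance of $G(k,w)$ with $k$ even, create a node for each of the $\sqrt R$ upper halves and each of the $\sqrt R$ lower halves, with arcs of infinite capacity to its products. Join $s$ to each upper node with capacity $\sqrt R$, and each upper node to each lower node with capacity one. A finite cut containing $x$ upper and $y$ lower nodes has capacity $R-xy$. This is an exact model with $2\sqrt R+N+2$ nodes.

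## 3. A Lower Bound for Approximate Formulations

The arguments of §2 use exact ties between cuts. In this section we give a different argument that tolerates errors.

Throughout, consider a $\delta$-model with $n$ nodes for the unit instance of $G(k,w)$, where $k,w\ge3$. Put $q=\lceil k/2\rceil$. For each $U\subseteq V$, fix a cut $X(U)$ with trace $U$ and excess at most $\delta$.

DEFINITION 6. A node $v\in X(r)$ is *light* for the route $r$ if some cut containing $v$ has excess at most $8k\delta$ and has as its trace a subset of $r$ with fewer than $q$ elements. Such a cut is a *witness* for $v$. The other nodes of $X(r)$ are *heavy* for $r$.

We show that a node is heavy for few routes, and that every route has a heavy node when $\delta$ is small. The first proof begins by passing to a spread subfamily, a standard step in work on sunflowers (see Alweiss et al. 2021).

LEMMA 7. *Each node is heavy for at most $(2/w)^qw^k$ routes.*

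PROOF. Let $\mathcal P$ be the set of routes for which $v$ is heavy, and suppose $|\mathcal P|>(2/w)^qw^k$. Write $\mathcal P_C$ for the set of routes in $\mathcal P$ that contain $C$. Choose an inclusion-maximal $C\subseteq V$ with $|\mathcal P_C|\ge2^{-|C|}|\mathcal P|$; the empty set satisfies this inequality.

Since $|\mathcal P_C|\le w^{k-|C|}$, we have $|\mathcal P|\le(2/w)^{|C|}w^k$, and hence $|C|<q$. By maximality, each product outside $C$ lies on fewer than half of the routes in $\mathcal P_C$.

Choose a level $\ell$ that $C$ skips, and let $i\notin C$. More than half of the routes in $\mathcal P_C$ avoid $i$, so these routes cannot all use the same product of $L_\ell$. Choose two of them, $r$ and $r'$, that differ at $\ell$. Put $W=(r\cup r')\setminus L_\ell$ and

$$Y^i=\big(X(r)\cup X(W\cup r)\big)\cap\big(X(r')\cup X(W\cup r')\big).$$

The sets $W\cup r$ and $W\cup r'$ differ in one level only, so they are compatible. Lemma 2 gives $e(Y^i)\le4\delta$. The cut $Y^i$ contains $v$. Its trace $W$ contains $C$, avoids $i$, skips $\ell$, and has at most $2k-2$ elements.

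Take any one of these cuts and intersect it with $Y^i$ for each product $i\notin C$ in its trace. All the traces involved skip $\ell$, so their union contains no route and Lemma 2 applies at each step. The resulting cut contains $v$, has trace $C$, and has excess at most $4(2k-1)\delta$. Thus $v$ is light for every route in the nonempty set $\mathcal P_C$, a contradiction. □

LEMMA 8. *If some route has no heavy node, then $3k^22^kn\delta\ge1$.*

PROOF. Let $r$ be such a route and put $\eta=(8k+1)\delta$. Choose a witness for each $v\in X(r)$, taking $X(\{v\})$ when $v$ is a product; this is allowed because $q\ge2$. Intersect each witness with $X(r)$. We obtain cuts $Y_v$ with

$$v\in Y_v\subseteq X(r),\qquad|\bar Y_v|\le q-1,\qquad e(Y_v)\le\eta .$$

For $v\in X(r)$ and $U\subseteq r$, define

$$B_v=\bigcap\{\bar Y_u:\ v\in Y_u\},\qquad\sigma(U)=\{v\in X(r):\ B_v\subseteq U\}.$$

We have $B_i=\{i\}$ for $i\in r$, and $B_s=\varnothing$. Hence $\sigma(U)$ is a cut with trace $U$, and $\sigma(r)=X(r)$.

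We first show that

$$e(\sigma(U))\le nq\eta\qquad\text{for all }U\subseteq r. \tag{8}$$

For $v\in X(r)$ and each $i\in\bar Y_v\setminus B_v$, choose a cut $Y_u$ that contains $v$ but not $i$. Let $Y^*_v$ be the intersection of these cuts with $Y_v$. Its trace is $B_v$. At most $q$ cuts are intersected, and at each step the union of the two traces has at most $2(q-1)<k$ elements. Lemma 2 therefore gives $e(Y_v^*)\le q\eta$.

A node $x\in Y^*_v$ lies in all of the intersected cuts, so $B_x\subseteq B_v$. It follows that

$$\sigma(U)=\bigcup_{v\in\sigma(U)}Y^*_v .$$

If $U\ne r$, all the traces in this union lie in $U$, which contains no route, and Lemma 2 gives (8). For $U=r$, (8) holds because $e(X(r))\le\delta$.

By (8), no arc of infinite capacity leaves any $\sigma(U)$. As in (5), $\operatorname{cap}(\sigma(U))$ is then a fixed linear combination of the indicators of the conditions $B_u\subseteq U$ and $B_u\cup B_v\subseteq U$. Each set $B_u\cup B_v$ is a proper subset of $r$, so

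$$\sum_{U\subseteq r}(-1)^{|r\setminus U|}\operatorname{cap}(\sigma(U))=0 .$$

On the other hand, $f(r)=M-1$, and $f(U)=M$ for every proper subset $U$ of $r$. Therefore

$$\sum_{U\subseteq r}(-1)^{|r\setminus U|}\,e(\sigma(U))=1 .$$

Exactly $2^{k-1}$ terms have a positive sign, so (8) gives $1\le2^{k-1}nq(8k+1)\delta$. Finally, $q(8k+1)\le6k^2$ for $k\ge3$. □

THEOREM 3. *Let $k,w\ge3$ and $\delta>0$. The number of nodes in any $\delta$-model of the unit instance of $G(k,w)$ is at least*

$$\min\left\{\left(\frac w2\right)^{k/2},\ \frac1{3k^22^k\delta}\right\}.$$

PROOF. Suppose $n<(w/2)^{k/2}$. By Lemma 7, fewer than $w^k$ routes have a heavy node. Lemma 8 then applies. □

COROLLARY 2. *Fix $0<\gamma<1/3$. For all sufficiently small $\epsilon>0$, there is a unit instance with $O(\log(1/\epsilon))$ products for which every $\epsilon M$-model has at least $\epsilon^{-\gamma}$ nodes. There is also such an instance for which every $\epsilon M$-solver has at least $\epsilon^{-\gamma/2}$ nodes.*

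PROOF. Choose a constant $w$ so large that

$$\theta:=\frac{\log(w/2)}{\log(w/2)+2\log(2w)}>\gamma .$$

Put $E_k=3k^2(2w)^k(w/2)^{k/2}$, and take the largest $k$ with $\epsilon E_k\le1$. Then $N=kw=O(\log(1/\epsilon))$. Since $M=w^k$, Theorem 3 gives at least $(w/2)^{k/2}=\epsilon^{-\theta+o(1)}$ nodes.

For solvers, take the largest $k$ with $6\sqrt{kw\epsilon}\,E_k\le1$. Lemma 1 and Theorem 3 give at least $(w/2)^{k/2}-kw=\epsilon^{-\theta/2+o(1)}$ nodes. □

The optimal value of $\mathrm Q(K)$ never exceeds $M$. The second bound therefore also applies to networks that solve every $\mathrm Q(K)$ to within a factor $1+\epsilon$.

*A Polynomial Upper Bound.* Ordinary sampling shows that a polynomial in $N$ and $1/\epsilon$ always suffices; see Kenneth and Krauthgamer (2023) for more general sparsification results. In any instance, draw $p=\lceil2(N+2)/\epsilon^2\rceil$ routes independently, with probabilities $H_r/M$, and give each draw the weight $M/p$. By Hoeffding's inequality, the sampled value of $f(U)$ errs by more than $\epsilon M/2$ with probability at most $2e^{-(N+2)}$. Some sample is thus accurate for all $2^N$ sets. Its route-product network is an $\epsilon M$-model with $O(N/\epsilon^2)$ nodes.

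## 4. A Compact Linear Program for the General Model

We return to arbitrary acyclic networks. That $\mathrm Q(K)$ is solvable in polynomial time already follows from submodular function minimization, since $f$ can be evaluated by a recursion over $G$. Here we show that it also has a small explicit linear formulation.

The idea is to remember only which product has the longest interval so far along a path. The token-passing formulation of Alaei et al. (2012) for single-item auctions uses the same idea, in a setting that corresponds to complete layered networks.

Let $S(j)$ be the set of immediate successors of $j$. Given $\mathbf T$, consider the following program in the variables $z_{ij}$, $1\le i\le j\le N$:

$$\text{(LP)}\qquad\min\ \tfrac12\sum_{i\in V}h_iz_{ii}$$

$$\text{s.t.}\qquad z_{ij}\ge d'_jT_i+\sum_{l\in S(j)}\lambda_{jl}z_{il},\qquad i\le j, \tag{9}$$

$$z_{ij}\ge z_{jj},\qquad i<j. \tag{10}$$

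Its $N^2$ constraints are jointly linear in $(\mathbf T,\mathbf z)$.

THEOREM 4. *For every acyclic instance and every $\mathbf T\ge0$, the optimal value of* (LP) *is $H[\mathbf T]$. Consequently, $\mathrm Q(K)$ is solved by one linear program with $O(N^2)$ variables and constraints, in which $K$ appears only in the objective.*

PROOF. Let $\Pi_j$ be the set of all directed paths starting at $j$, and define

$$g_j(x)=\sum_{p\in\Pi_j}d_p\max\Big\{x,\ \max_{l\in p}T_l\Big\},\qquad\Phi_j(x)=d'_jx+\sum_{l\in S(j)}\lambda_{jl}\,g_l(x).$$

Separating the one-node path and grouping the others by their second node gives $g_j(x)=\Phi_j(\max\{x,T_j\})$. Put $z^*_{ij}=g_j(T_i)$. Since $\Phi_j$ is nondecreasing,

$$z^*_{jj}=\Phi_j(T_j),\qquad z^*_{ij}=\max\{\Phi_j(T_i),\ z^*_{jj}\}. \tag{11}$$

The right side of (9), evaluated at $\mathbf z^*$, is $\Phi_j(T_i)$. Hence $\mathbf z^*$ is feasible. Downward induction on $j$ in (11), treating $i=j$ first, shows that $\mathbf z\ge\mathbf z^*$ for every feasible $\mathbf z$. Since all $h_i\ge0$, the optimal value is $\tfrac12\sum_ih_ig_i(T_i)=H[\mathbf T]$.

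Now let $\mathbf T$ vary over $[0,1]^V$, and add $\sum_iK_i(1-T_i)$ to the objective. With $U_x=\{i:T_i\le x\}$,

$$\sum_{i\in V}K_i(1-T_i)+H[\mathbf T]=\int_0^1\big[K(U_x)+f(U_x)\big]\,dx .$$

The integral is at least the optimal value of $\mathrm Q(K)$, and a zero-one vector attains that value. At an optimal $\mathbf T$, the set $U_x$ is therefore optimal for almost every $x$. Since $U_x=U_0$ for all small $x$, the set $\{i:T_i=0\}$ solves $\mathrm Q(K)$. □

A product is forced into $U$ by fixing $T_i=0$ in this program. By (2), an optimal capacitated power-of-two policy with $J+1$ admissible intervals can thus be found from $J$ such linear programs, without listing any route. For the instances of Corollary 1, these programs have $O(N^2)$ nonzero coefficients, whereas every exact flow model has size at least $18\cdot3^{N/3}/N^2$.

We have not determined whether the factor $k^2$ in Theorem 1 can be replaced by a constant, or the factor $(2k)^k$ in Theorem 2 by $2^{O(k)}$. The best exponent of $1/\epsilon$ in §3 also remains open.

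## Appendix 1. Proof of Lemma 1

Consider a $\delta$-solver, and define

$$\varphi(K)=\min_X\{\operatorname{cap}(X)+K(\bar X)\},\qquad\psi(K)=\min_U\{f(U)+K(U)\}.$$

Fix $K\ge0$ and an integer $n\ge1$. For $j=0,\dots,n$, put $K^j=(j/n)K$. Let $U^j$ be the trace of a cut that is optimal for $\varphi(K^j)$, chosen so that $U^j$ is within $\delta$ of optimal for $\psi(K^j)$. Evaluating the solution for each index at the neighboring index gives

$$\frac{K(U^{j+1})}n\le\varphi(K^{j+1})-\varphi(K^j)\le\frac{K(U^j)}n,$$

$$\frac{K(U^{j+1})}n-\delta\le\psi(K^{j+1})-\psi(K^j)\le\frac{K(U^j)}n+\delta .$$

The two increments therefore differ by at most $\delta+[K(U^j)-K(U^{j+1})]/n$. Summing over $j$, and writing $a_0=\varphi(0)-\psi(0)$, we obtain

$$|\varphi(K)-\psi(K)-a_0|\le n\delta+K(V)/n. \tag{12}$$

Now relabel each product node $i$ as an auxiliary node $i^\circ$. Add a new product node $i$ and an arc $(i^\circ,i)$ of capacity $M$. Given $U$, let $K^U$ equal $0$ on $U$ and $M$ elsewhere. In the enlarged network, $c(U)=\varphi(K^U)$. Since $f$ is nonincreasing and $0\le f\le M$,

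$$\psi(K^U)=\min_{U'}\{f(U')+M|U'\setminus U|\}=f(U).$$

By (12), $|c(U)-f(U)-a_0|\le n\delta+NM/n$ for every $U$ and $n$.

If $\delta=0$, let $n\to\infty$ to obtain an exact model. If $\delta=\epsilon M$, take $n=\lceil\sqrt{N/\epsilon}\,\rceil$. The right side is then at most $3M\sqrt{N\epsilon}$, and Definition 1 holds with $a=a_0-3M\sqrt{N\epsilon}$ and error $6M\sqrt{N\epsilon}$. □

## Appendix 2. Proof of Lemmas 4 and 5

PROOF OF LEMMA 4.

(i) Let $U'\in\mathcal F$ also skip $\ell$, and put $U''=V_{<\ell}\cup U'\in\mathcal F$. A route contained in $U\cup U''$ skips $\ell$. It therefore lies entirely below $\ell$ and is contained in $U''$. Thus $U$ and $U''$ are compatible, and

$$U\cap U''=U_{<\ell}\cup(U\cap U')_{>\ell}\in\mathcal F .$$

Replace $U$ by this set and repeat for every such $U'$.

(ii) Put $W=(U\cup U')\setminus L_\ell$. The sets $W\cup U$ and $W\cup U'$ belong to $\mathcal F$ and agree outside $L_\ell$. They are compatible because a route has at most one product in $L_\ell$. Their intersection is $W$.

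(iii) By (i), $V_{<j}\cup C^j\in\mathcal F$. This set skips $\ell$, so $C^\ell$ is defined and $C^\ell\subseteq(C^j)_{>\ell}$. Applying (i) to the same set at level $\ell$ gives

$$V_{<j}\cup(C^j)_{<\ell}\cup C^\ell\in\mathcal F .$$

This member skips $j$, so it contains $C^j$. Hence $(C^j)_{>\ell}\subseteq C^\ell$. □

PROOF OF LEMMA 5.

Group the proper subsets of $r$ by the lowest level $\ell$ that they skip. The sets in group $\ell$ are $r_{<\ell}\cup W$ with $W\subseteq r_{>\ell}$.

If $r\setminus L_\ell\notin\mathcal F$, none of these sets belongs to $\mathcal F$. Otherwise $C^\ell\subseteq r_{>\ell}$, and by Lemma 4(i) and the definition of $C^\ell$, the members are exactly the sets with $W\supseteq C^\ell$. Their total contribution to $\mu_{\mathcal F}(r)$ is $-1$ if $C^\ell=r_{>\ell}$, and zero otherwise. Therefore

$$\mu_{\mathcal F}(r)=1_{\mathcal F}(r)-(\text{number of roots of }r). \tag{13}$$

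A route with a root belongs to $\mathcal F$. By (13), a negative value thus requires at least two roots.

A positive value requires that $r\in\mathcal F$ and that $r$ have no root. Suppose $r\in\mathcal F$ is not minimal, and let $\ell\le|r|$ be the highest level with $r\setminus L_\ell\in\mathcal F$. If $C^\ell$ omitted the product of $r$ at some level $j>\ell$, Lemma 4(i) would give $r\setminus L_j\in\mathcal F$, contrary to the choice of $\ell$. Hence $C^\ell=r_{>\ell}$, so $\ell$ is a root and $\mu_{\mathcal F}(r)\le0$. □
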